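# Algebraic Neural Networks: Logarithmic Stability with Any Number of Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parada-Mayorga and Ribeiro bound the effect of a deformation on an algebraic neural network (AlgNN) to first order, with a factor $m(1+\delta)$ per layer. Here $m$ counts the generators of the algebra, and the commutation factor $\delta$ can be of order $\sqrt N$ for signals of dimension $N$. We reduce the dependence on $\delta$ from linear to logarithmic. For one generator this holds for arbitrary perturbations. For several generators it holds, with no remainder term, when the perturbed shifts are normal and commute. In particular, an $L$-Lipschitz filter changes by at most $(1+2\log_2N)L$ times the joint row and column norm of the perturbation, whatever the number of generators. We show that the logarithm is necessary, as a function of the dimension and also of the filter degree, and that $\sqrt N$ reappears if the perturbed shifts do not commute. The main tool is an obstacle problem on the cone of positive operators.

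**Index Terms:** Algebraic neural networks, graph neural networks, stability, operator Lipschitz functions, Schur multipliers, obstacle problem.

## I. Introduction

Algebraic signal processing describes convolutions in time, on groups and on graphs as polynomials in shift operators [2]. In this language, Parada-Mayorga and Ribeiro [1] gave a common stability theorem for convolutional architectures. If a shift $S$ is replaced by $S+T_0+T_1S$, their argument bounds the first order change of a filter by

$$(1+\delta)\big(L_0\|T_0\|+L_1\|T_1\|\big).\tag{1}$$

The constants $L_0,L_1$ describe the frequency response, and $\delta$ measures in Frobenius norm how far the $T_r$ are from commuting with $S$. With $m$ generators the bound is multiplied by $m$. Their main result [1, Thm. 6] propagates (1) through a network. The factor $\delta$ goes back to the graph case [3] and can be of order $\sqrt N$, so the guarantee is weak for large domains and for many generators. Later work treats noncommutative algebras [4]. Bounds that do not involve $N$ are available under stronger smoothness assumptions on the filter [5].

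Operator theory gives better estimates for absolute perturbations. Aleksandrov and Peller [6] proved a bound of order $\log N$ for Lipschitz functions of one self-adjoint matrix. For commuting tuples, the Schatten class estimates of Caspers, Montgomery-Smith, Potapov and Sukochev [8], which sharpen [7], and the weak type estimate of Caspers, Sukochev and Zanin [9] lead to $c(m)\log N$. The constant $c(m)$ comes from Fourier multipliers in $m+1$ variables and is left unspecified. Dimension-free estimates are known for noncommutative Riesz transforms [10], [11]. We know of no Lipschitz estimate for tuples derived from them, and the multiplier criterion of [11] costs $(\log N)^{5/2}$ in operator norm.

Our contributions are the following.

**(C1)** A bound with constant $1+2\log_2N$ for Lipschitz functions of commuting normal tuples of any length (Theorem 2). It removes the factor $c(m)$ from the operator norm bounds that follow from [8], [9].

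**(C2)** Bounds for the full perturbation model of [1] that are logarithmic in $\delta$, for filters (Theorems 1 and 3) and for AlgNNs (Theorem 4).

**(C3)** Matching lower bounds (Theorem 5). For one generator and filters of degree $K$, the optimal constant has order $1+\log\min\{N,K\}$. The construction also closes the gap between $t\sqrt{\log(1/t)}$ and $t\log(1/t)$ left in [6] for the operator modulus of continuity of bounded Lipschitz functions.

The upper bounds adapt a decomposition of scalar functions due to Brézis and Strauss [12]. Ouyang, Spector and Stockdale [13] used a decomposition of this type to prove a dimension-free weak type bound for Riesz transforms. Bañuelos, Hormozi and Volberg [14] applied it to second order transforms. We prove an operator version in which low rank takes the place of small support (Section VI).

## II. Algebraic Filters

A signal model $(\mathcal A,\mathcal M,\rho)$ consists of a commutative algebra with generators $g_1,\dots,g_m$, a separable complex Hilbert space of dimension $N\le\infty$, and a homomorphism $\rho$ into the bounded operators on $\mathcal M$. The shifts are $S_i=\rho(g_i)$, and a polynomial $p$ defines the filter $p(S)=p(S_1,\dots,S_m)$.

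We call $S$ a *normal tuple* if the $S_i$ are normal and commute. The nominal shifts are assumed to form a normal tuple, as the spectral arguments of [1] also require. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius (Hilbert–Schmidt) norms, and $|\cdot|$ for the Euclidean norm.

Frequency responses are constrained on a set $\Omega\subset\mathbb C^m$ that has no isolated points and contains the joint spectrum $\operatorname{sp}(S)$.

**Definition 1.** For $L_0,L_1>0$, the class $\mathcal P(L_0,L_1)$ consists of the polynomials such that, for all $\lambda,\mu\in\Omega$,

$$|p(\lambda)-p(\mu)|^2\le\sum_{i=1}^m\min\Big\{L_0,\frac{L_1}{\max(|\lambda_i|,|\mu_i|)}\Big\}^2|\lambda_i-\mu_i|^2.\tag{2}$$

For $m=1$, condition (2) says that

$$|p(\lambda)-p(\mu)|\,|\mu|^r\le L_r|\lambda-\mu|,\qquad r=0,1.\tag{3}$$

These are the two inequalities used in the proof of [1, Thm. 2]. The integral Lipschitz condition is stated there in terms of derivatives. For bounded responses that form implies ours up to constants.

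**Proposition 1.** *Let $\Omega$ be convex. Suppose that $|p|\le B$, $|\nabla p|\le L_0'$ and $|(\lambda_i\,\partial p/\partial\lambda_i)_i|\le L_1'$ on $\Omega$. Then $p\in\mathcal P\big(2L_0',\,4\max\{L_1',B\}\big)$.*

*Proof.* See Appendix A, which also shows that $B$ cannot be omitted. ∎

## III. Algebraic Neural Networks

An AlgNN with $\Lambda$ layers has a signal model, shifts $S^{(\ell)}$ and a filter $p_\ell$ in each layer. It computes

$$x_\ell=\sigma_\ell\big(p_\ell(S^{(\ell)})x_{\ell-1}\big),\qquad \ell=1,\dots,\Lambda.$$

The map $\sigma_\ell$ combines nonlinearity and pooling. It is $C_\ell$-Lipschitz and satisfies $\sigma_\ell(0)=0$. We write $\tilde x_\ell$ for the signals computed from the same input $x_0$ with perturbed shifts.

## IV. Perturbations

We use the perturbation model of [1],

$$\tilde S_i=S_i+E_i,\qquad E_i=T_{0,i}+T_{1,i}S_i,\tag{4}$$

but allow the $T_{r,i}$ to be arbitrary bounded operators.

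**Definition 2.** A number $\delta\ge0$ is a *commutation factor* for (4) if $T_{r,i}=T^c_{r,i}+P_{r,i}$, where all the $T^c_{r,i}$ and $S_j$ together form a normal tuple, and

$$\|T^c_{r,i}\|\le\|T_{r,i}\|,\qquad \|P_{r,i}\|_F\le\delta\|T_{r,i}\|.$$

The factor in [1] is obtained by giving $T^c_{r,i}$ the eigenvalues of $T_{r,i}$ and the eigenvectors of the shifts. The choice $T^c_{r,i}=0$ shows that $\sqrt N$ is always a commutation factor. In every case $\|P_{r,i}\|\le2\|T_{r,i}\|$. Our replacement for $1+\delta$ is

$$\kappa(\delta)=1+\min\{\delta,\ 8\log_2(1+\delta)\}.$$

A tuple $E=(E_1,\dots,E_m)$ is measured by

$$\|E\|_{rc}=\max\Big\{\Big\|\sum_iE_iE_i^*\Big\|,\Big\|\sum_iE_i^*E_i\Big\|\Big\}^{1/2},\qquad \|E\|_F^2=\sum_i\|E_i\|_F^2 .$$

These norms satisfy $\|E\|_{rc}^2\le\sum_i\|E_i\|^2$ and $\|E\|_{rc}\le\|E\|_F\le\sqrt N\|E\|_{rc}$.

## V. Stability Theorems

### A. Stability of Algebraic Filters

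**Theorem 1.** *Let $m=1$, let $p\in\mathcal P(L_0,L_1)$ have degree at most $K\ge1$, and put $\kappa_*=2+2\log_2\min\{N,K\}$.*

*(a) For all $T_0,T_1$, the Fréchet derivative of $p$ satisfies*

$$\|D_p(S)\{T_0+T_1S\}\|\le\min\{\kappa(\delta),\kappa_*\}\big(L_0\|T_0\|+L_1\|T_1\|\big),\tag{5}$$

*where $\delta\le\infty$ is any commutation factor. The same bound holds for $\|p(\tilde S)-p(S)\|$ up to $O(\|E\|^2)$.*

*(b) If $\tilde S$ is normal with spectrum in $\Omega$, then*

$$\|p(\tilde S)-p(S)\|\le\kappa_*\big(L_0\|T_0\|+L_1\|T_1\|\big).\tag{6}$$

*Proof.* See Section VII-A. ∎

Since $\kappa(\delta)\le1+\delta$, the bound (5) is never larger than (1).

### B. Algebras with Multiple Generators

**Theorem 2.** *Let $S,\tilde S$ be normal $m$-tuples and $E=\tilde S-S$. Let $f$ be a complex function that is $L$-Lipschitz on $\operatorname{sp}(S)\cup\operatorname{sp}(\tilde S)$. For every integer $k\ge0$,*

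$$\|f(\tilde S)-f(S)\|\le L\big(4k\|E\|_{rc}+2^{-k}\|E\|_F\big).\tag{7}$$

*In particular, for finite $N$ and every $m$,*

$$\|f(\tilde S)-f(S)\|\le(1+2\log_2N)\,L\,\|E\|_{rc}.\tag{8}$$

*Proof.* See Section VII-A. ∎

For relative perturbations the size of $E$ grows with the norms of the shifts. The next bound does not involve those norms.

**Theorem 3.** *Let $S,\tilde S$ be normal tuples with joint spectra in $\Omega$, related by (4) with commutation factor $\delta$. Suppose that $\theta=\max_i\|T_{1,i}\|<1$, and put $\varepsilon_r=(\sum_i\|T_{r,i}\|^2)^{1/2}$. Every $p\in\mathcal P(L_0,L_1)$ satisfies*

$$\|p(\tilde S)-p(S)\|\le\frac{4\sqrt2\,\kappa(\delta)}{1-\theta}\,(L_0\varepsilon_0+L_1\varepsilon_1).\tag{9}$$

*Proof.* See Section VII-B. ∎

### C. Stability of Algebraic Neural Networks

**Theorem 4.** *Suppose that each layer of an AlgNN satisfies the hypotheses of Theorem 1(b), 2 or 3. Let $\Delta_\ell$ be the corresponding right hand side of (6), (8) or (9). If $B_\ell$ bounds both $\|p_\ell(S^{(\ell)})\|$ and $\|p_\ell(\tilde S^{(\ell)})\|$, then*

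$$\|\tilde x_\Lambda-x_\Lambda\|\le\Big(\prod_{r=1}^\Lambda C_r\Big)\sum_{\ell=1}^\Lambda\Delta_\ell\Big(\prod_{r\ne\ell}B_r\Big)\|x_0\|.\tag{10}$$

*A layer with one generator and an arbitrary perturbation is also allowed, with $\Delta_\ell$ equal to the right hand side of (5) plus $O(\|E^{(\ell)}\|^2)$.*

*Proof.* See Section VII-C. ∎

With one generator per layer, this is the bound of [1, Thm. 6] with $1+\delta_\ell$ replaced by $\min\{\kappa(\delta_\ell),\,2+2\log_2\min\{N_\ell,K_\ell\}\}$.

### D. Optimality

**Theorem 5.** *There is a 1-Lipschitz function $f:\mathbb R\to[-1,1]$ with the following property. For every $n\ge1$ and $0<t\le2^{-6n}$ there are real symmetric $2^n\times2^n$ matrices $A,A_t$ with spectra in $[-1,1]$ such that*

$$\|A_t-A\|\le t,\qquad\|f(A_t)-f(A)\|\ge nt/12.\tag{11}$$

*For $t=2^{-6n}$ there is also a polynomial $q$ of degree at most $2^{24n}$, 1-Lipschitz on $[-1,1]$, with $\|q(A_t)-q(A)\|\ge nt/20$.*

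*Proof.* See Section VII-D. ∎

This shows that the logarithms above have the right order.

- **Dimension, degree and commutation factor.** Take $T_0=A_t-A$ and $T_1=0$, padding with zeros if needed. The number $\delta=2^{n/2}$ is a commutation factor. The mean value inequality on the segment from $A$ to $A_t$ transfers the lower bound to the derivative in (5).
- **Relative perturbations.** Take $S=A+2I$, $T_0=0$, $T_1=(A_t-A)S^{-1}$ and $p(\lambda)=q(\lambda-2)$. Then $\|T_1\|\le t$ and $p\in\mathcal P(1,3)$ on $[1,3]$.
- **Any number of generators.** Take $S_i=A/\sqrt m$, $\tilde S_i=A_t/\sqrt m$ and $p(\lambda)=q(\sum_i\lambda_i/\sqrt m)$.

Theorems 2 and 3 require the perturbed shifts to commute, which [1] does not. No logarithmic bound holds without this requirement.

**Proposition 2.** *Let $N\ge2$ be a power of two, and evaluate monomials in the order $S_1^{k_1}S_2^{k_2}$. There are real diagonal $N\times N$ matrices $S_1,S_2$, a symmetric $X$ with $\|X\|=1$, and a polynomial $p$ that is 2-Lipschitz on an open rectangle containing $\operatorname{sp}(S)$, such that for all small $t>0$,*

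$$\|p(S_1+tX,S_2)-p(S_1,S_2)\|\ge t\sqrt N/2 .$$

*Proof.* See Appendix B. ∎

### E. Implications for Particular Signal Models

**Graphs.** When the nominal and perturbed graphs are undirected, (6) applies. For filters of degree at most 32 the constant is at most 12, on graphs of every size.

**Discrete time.** The time shift has no eigenvectors, and its perturbations need not be compact. Theorem 1 still applies, with constant $2+2\log_2K$.

**Groups.** For a commutative group of order $N$, the constant in (8) is the same for every generating set, including the whole group.

## VI. Spectral Operators

Fix normal $m$-tuples $S,\tilde S$. On bounded operators $X$ define

$$\partial_iX=\tilde S_iX-XS_i,\qquad\partial_i^\dagger X=\tilde S_i^*X-XS_i^*,\qquad\mathcal L=\sum_i\partial_i^\dagger\partial_i .$$

By Fuglede's theorem these maps commute with one another. They also commute with left multiplication by functions of $\tilde S$ and right multiplication by functions of $S$.

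On the Hilbert–Schmidt class, with $\langle X,Y\rangle_F=\operatorname{tr}X^*Y$, all these maps are normal, and $\dagger$ denotes the adjoint. The joint spectral theorem represents them by symbols on $\operatorname{sp}(\tilde S)\times\operatorname{sp}(S)$. The symbol of $\partial_i$ is $\lambda_i-\mu_i$, and that of $\mathcal L$ is $|\lambda-\mu|^2$.

**Lemma 1.** *For $\epsilon>0$, the inverse $\mathcal R_\epsilon=(\mathcal L+\epsilon)^{-1}$ exists on bounded operators, and $\|\epsilon\mathcal R_\epsilon X\|\le\|X\|$. Moreover, $\|\epsilon\mathcal R_\epsilon X\|\to0$ as $\epsilon\to0$ if $X$ is in the range of some $\partial_i$, or if $X=f(\tilde S)-f(S)$ with $f$ continuous.*

*Proof.* Write $\partial_i=\mathcal D_{2i-1}+\mathrm i\mathcal D_{2i}$, where the $\mathcal D_j$ are the analogous maps for the real and imaginary parts of the shifts. Then $\mathcal L=\sum_j\mathcal D_j^2$. For independent standard Gaussians $\gamma_j$,

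$$e^{-t\mathcal L}=\mathbb E\exp\Big(\mathrm i\sqrt{2t}\sum_j\gamma_j\mathcal D_j\Big).$$

Each exponential on the right multiplies on both sides by unitaries, so $e^{-t\mathcal L}$ is a contraction. The formula $\mathcal R_\epsilon=\int_0^\infty e^{-\epsilon t}e^{-t\mathcal L}\,dt$ gives the first claim.

Gaussian integration by parts gives $\|e^{-t\mathcal L}\mathcal D_j\|\le(2t)^{-1/2}$, so $\|\epsilon\mathcal R_\epsilon\mathcal D_j\|=O(\sqrt\epsilon)$. The limit therefore vanishes on the norm closure of the sum of the ranges of the $\mathcal D_j$. This sum contains $f(\tilde S)-f(S)$ when $f$ is a polynomial in the real and imaginary parts, by telescoping. The Stone–Weierstrass theorem covers continuous $f$. ∎

The next lemma is the operator version of the decomposition in [12]–[14]. The functional in its proof is modeled on the scalar one in [14, Sec. 2.4].

**Lemma 2.** *Let $x,y$ be unit vectors, $\epsilon>0$ and $d\ge1$. There are operators $G,U$ with*

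$$yx^*=G+(\mathcal L+\epsilon)U,\qquad\|G\|_F^2\le1/d,\qquad\operatorname{rank}U\le d.$$

*Proof.* On $\mathcal M\oplus\mathcal M$ put $A_i=\tilde S_i\oplus S_i$ and $z=(y,x)$, and let $\tau=2/d$. Define $\widehat{\mathcal L}X=\epsilon X+\sum_i[A_i^*,[A_i,X]]$. By normality,

$$\widehat{\mathcal L}X=\epsilon X+\sum_i\big(A_i^*A_iX+XA_i^*A_i-A_i^*XA_i-A_iXA_i^*\big).\tag{12}$$

Consider, over positive Hilbert–Schmidt operators $X$, the functional

$$\tfrac12\langle X,\widehat{\mathcal L}X\rangle_F-\langle z,Xz\rangle+\tau\operatorname{tr}X .$$

It is convex and lower semicontinuous, vanishes at $0$, and is at least $\frac\epsilon2\|X\|_F^2-2\|X\|_F$. Hence it has a minimizer $\hat U\succeq0$, which has finite trace. Put $\hat G=zz^*-\widehat{\mathcal L}\hat U$. By (12), $\hat G$ is self-adjoint and of trace class, with $\operatorname{tr}\hat G=2-\epsilon\operatorname{tr}\hat U\le2$.

The variations $\hat U+svv^*$ with $s\ge0$ give $\tau I-\hat G\succeq0$. The variation $(1+s)\hat U$ gives $\operatorname{tr}((\tau I-\hat G)\hat U)=0$. Both factors are positive, so $\hat G\hat U=\tau\hat U$. Thus $\hat G$ equals $\tau I$ on the closure of the range of $\hat U$, and it leaves $\ker\hat U$ invariant. For $v\in\ker\hat U$, (12) gives

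$$\langle v,\hat Gv\rangle=|\langle z,v\rangle|^2+\sum_i\big(\langle A_iv,\hat UA_iv\rangle+\langle A_i^*v,\hat UA_i^*v\rangle\big)\ge0 .$$

Therefore $0\preceq\hat G\preceq\tau I$. It follows that $\tau\operatorname{rank}\hat U\le\operatorname{tr}\hat G\le2$ and $\|\hat G\|_F^2\le2\tau$.

Let $G,U$ be the upper right blocks of $\hat G,\hat U$. They satisfy the required identity, and $\operatorname{rank}U\le d$. With $J=I\oplus(-I)$, positivity of $\hat G$ gives

$$0\le\operatorname{tr}(\hat GJ\hat GJ)=\|\hat G\|_F^2-4\|G\|_F^2 .$$

Hence $\|G\|_F^2\le\tau/2=1/d$. ∎

We now estimate a regularized and weighted form of the divided difference multipliers used in [8], [9]. Removing an exceptional part by projections on both sides is a familiar step in noncommutative weak type arguments [15].

**Lemma 3.** *Let $f,g$ be continuous, with $|f(\lambda)-f(\mu)||g(\mu)|\le L|\lambda-\mu|$ on $\operatorname{sp}(\tilde S)\times\operatorname{sp}(S)$. Put $\mathcal FX=(f(\tilde S)X-Xf(S))g(S)$ and $\mathcal Y_i=\mathcal R_\epsilon\mathcal F\partial_i^\dagger$. For every tuple $P$ of Hilbert–Schmidt operators and every integer $k\ge0$,*

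$$\Big\|\sum_i\mathcal Y_iP_i\Big\|\le L\big(4k\|P\|_{rc}+2^{-k}\|P\|_F\big).$$

*Proof.* The symbol of $\sum_i\mathcal Y_i\mathcal Y_i^\dagger$ is at most $L^2|\lambda-\mu|^4/(|\lambda-\mu|^2+\epsilon)^2\le L^2$. Hence

$$\sum_i\|\mathcal Y_i^\dagger G\|_F^2\le L^2\|G\|_F^2\tag{13}$$

for every $G$. Fix unit vectors $x,y$ and put $Y_i=\mathcal Y_i^\dagger(yx^*)$. The quantity to estimate is

$$\Big\langle y,\sum_i(\mathcal Y_iP_i)x\Big\rangle=\sum_i\langle Y_i,P_i\rangle_F .$$

For $j\ge1$, let $G_j,U_j$ be given by Lemma 2 with $d=4^j$. Put $Z_j=\mathcal F^\dagger U_j$, which has rank at most $2\cdot4^j$. Then

$$Y_i=\mathcal Y_i^\dagger G_j+\tilde S_iZ_j-Z_jS_i.\tag{14}$$

The operator $Z_j$ is the same for all $i$.

Let $\tilde Q_j$ be the orthogonal projection onto $\bigcap_{l\le j}\ker Z_l^*$, and $Q_j$ the one onto $\bigcap_{l\le j}\ker Z_l$. Put $\tilde Q_0=Q_0=I$. The projections $\tilde D_j=\tilde Q_{j-1}-\tilde Q_j$ and $D_j=Q_{j-1}-Q_j$ have rank at most $2\cdot4^j$.

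Set $Y_i^{(j)}=\tilde Q_jY_iQ_j$. Since $\tilde Q_jZ_j=0$ and $Z_jQ_j=0$, this compression removes the last two terms of (14). By (13),

$$\sum_i\|Y_i^{(j)}\|_F^2\le L^24^{-j}.\tag{15}$$

This also holds for $j=0$, by (13) with $G=yx^*$.

Next, $Y_i^{(j-1)}-Y_i^{(j)}=\tilde D_jY_i^{(j-1)}+\tilde Q_jY_i^{(j-1)}D_j$. Therefore

$$\langle Y_i^{(j-1)}-Y_i^{(j)},P_i\rangle_F=\langle Y_i^{(j-1)},\tilde D_jP_i+\tilde Q_jP_iD_j\rangle_F .$$

The two summands in the second argument are orthogonal, so

$$\sum_i\|\tilde D_jP_i+\tilde Q_jP_iD_j\|_F^2\le\operatorname{tr}\Big(\tilde D_j\sum_iP_iP_i^*\Big)+\operatorname{tr}\Big(D_j\sum_iP_i^*P_i\Big)\le4^{j+1}\|P\|_{rc}^2 .$$

By (15) and Cauchy–Schwarz, step $j$ contributes at most $L2^{-(j-1)}2^{j+1}\|P\|_{rc}=4L\|P\|_{rc}$. After $k$ steps there remains $\sum_i\langle Y_i^{(k)},P_i\rangle_F$, whose modulus is at most $L2^{-k}\|P\|_F$. ∎

## VII. Proof of Theorems

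We use two elementary bounds, in which $k$ ranges over the nonnegative integers:

$$\min_k(4k+2^{-k}s)\le1+4\log_2s\quad(s\ge1),\qquad 1+\min_k(8k+2^{-k}\delta)\le\kappa(\delta).\tag{16}$$

For the first, take $k=\lfloor\log_2s\rfloor$ and use $2^u\le1+u$ on $[0,1]$. For the second, $k=0$ gives the value $\delta$, which is at most $8\log_2(1+\delta)$ when $\delta\le16$. When $\delta>16$, the $k$ with $8<2^{-k}\delta\le16$ gives a value below $8\log_2\delta$.

### A. Proof of Theorems 1 and 2

*Theorem 2.* We may assume $\|E\|_F<\infty$. Use Lemma 3 with $g=1$. Since $E_i=\partial_iI$,

$$\sum_i\mathcal Y_iE_i=\mathcal R_\epsilon\mathcal L\mathcal FI=(1-\epsilon\mathcal R_\epsilon)\big(f(\tilde S)-f(S)\big).$$

By Lemma 1 this tends in norm to $f(\tilde S)-f(S)$ as $\epsilon\to0$, which proves (7). Then (8) follows from (16) with $s=\sqrt N$. ∎

*Theorem 1.* Apply Section VI to the pair $(S,S)$ for part (a) and to $(S,\tilde S)$ for part (b). In this proof the second member of the pair is called $\tilde S$ in both cases. For $p(t)=\sum_{l\le K}h_lt^l$ put

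$$\mathcal NX=\sum_{l=1}^Kh_l\sum_{j=0}^{l-1}\tilde S^jXS^{l-1-j}.$$

Then $\mathcal N\partial X=p(\tilde S)X-Xp(S)$. In both parts the operator to be estimated is $\mathcal N(T_0)+\mathcal N(T_1)S$.

Fix $r\in\{0,1\}$. By (3), Lemma 3 applies with $f=p$, $g(\mu)=\mu^r$ and $L=L_r$. The identity $\mathcal R_\epsilon(\mathcal L+\epsilon)=1$ gives

$$\mathcal N(X)S^r=\mathcal YX+\epsilon\mathcal R_\epsilon\big(\mathcal N(X)S^r\big).$$

Each $\tilde S^jX-XS^j$ lies in the range of $\partial$, and so does $\mathcal N(X)S^r-Xp'(S)S^r$. Letting $\lambda\to\mu$ in (3) shows that $\|p'(S)S^r\|\le L_r$. Lemmas 1 and 3 now give

$$\|\mathcal N(X)S^r\|\le L_r\big(\|X\|+4k\|P\|+2^{-k}\|P\|_F\big)\tag{17}$$

for every Hilbert–Schmidt $P$ with $\partial^\dagger P=\partial^\dagger X$.

In part (a), $\partial^\dagger T_r^c=0$. Taking $X=T_r$ and $P=P_r$ in (17), and using (16), gives the constant $\kappa(\delta)$.

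To obtain $\kappa_*$ in both parts, fix a unit vector $y$. Let $Q$ project onto the span of $y,\tilde S^*y,\dots,(\tilde S^*)^{K-1}y$. Then $y^*\mathcal N(T_r)=y^*\mathcal N(QT_r)$ and $\|QT_r\|_F\le\min\{N,K\}^{1/2}\|T_r\|$. Apply (17) with $X=P=QT_r$, use (16), and take the supremum over $y$.

The last assertion of (a) is Taylor's formula for a polynomial. ∎

### B. Proof of Theorem 3

We change coordinates so that relative perturbations become absolute ones. Put $a=L_1/L_0$ and $w(z)=(a^2+|z|^2)^{1/2}$. The next proof uses positive definite functions in the manner of [16].

**Lemma 4.** *For a normal operator $S$ put $W=w(S)$, $V=SW^{-1}$ and $H=\log W$. Define $\tilde W,\tilde V,\tilde H$ likewise for a normal $\tilde S=S+E$. Let $\|\cdot\|_\bullet$ be the operator norm or the Frobenius norm. If $\|EW^{-1}\|_\bullet\le\eta$ and $\|E\tilde W^{-1}\|_\bullet\le\eta$, then*

$$\|\tilde H-H\|_\bullet\le\eta,\qquad\|\tilde V-V\|_\bullet\le3\eta .$$

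*Proof.* Let $\mathcal DX=\tilde HX-XH$, so that $e^{\zeta\mathcal D}X=\tilde W^\zeta XW^{-\zeta}$. From $\tilde W^2-W^2=\tilde S^*E+E^*S$ we get

$$Z:=(\sinh\mathcal D)I=\tfrac12\big(\tilde V^*EW^{-1}+(E\tilde W^{-1})^*V\big).$$

Since $V,\tilde V$ are contractions, $\|Z\|_\bullet\le\eta$.

The functions $s/\sinh s$ and $\operatorname{sech}s$ are the characteristic functions of the probability densities $\frac\pi4\operatorname{sech}^2(\pi t/2)$ and $\nu(t)=\frac12\operatorname{sech}(\pi t/2)$. These integral formulas hold on a strip around the real axis, which contains the spectrum of $\mathcal D$. Thus $\mathcal D/\sinh\mathcal D$ and $\mathcal K=\operatorname{sech}\mathcal D$ are averages of the isometries $e^{\mathrm it\mathcal D}$. In particular, $\tilde H-H=(\mathcal D/\sinh\mathcal D)Z$ has norm at most $\eta$.

It follows that $\|e^{\mathrm it\mathcal D}I-I\|_\bullet\le|t|\eta$. Since $\nu$ has second moment one, $\|\mathcal KI-I\|_\bullet\le\eta$.

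By normality, $\mathcal K$ commutes with left multiplication by $\tilde V$ and right multiplication by $V$. Apply it to $EW^{-1}=\tilde Ve^{\mathcal D}I-V$, and use $\mathcal Ke^{\mathcal D}I=I+\mathcal KZ$. This gives

$$\tilde V-V=\mathcal K(EW^{-1})-\tilde V\mathcal KZ+(\mathcal KI-I)V .$$

Each term on the right has norm at most $\eta$. ∎

*The filter in the new coordinates.* Define $\Psi:\mathbb C^m\to\mathbb C^{2m}$ by applying

$$\psi(z)=\Big(\frac{z}{\sqrt3\,w(z)},\ \log w(z)\Big)$$

to each coordinate. If $w(z)\ge w(z')$, then

$$\frac{|z-z'|}{w(z)}\le\Big|\frac z{w(z)}-\frac{z'}{w(z')}\Big|+\log\frac{w(z)}{w(z')}\le2|\psi(z)-\psi(z')| .$$

The weight in (2) equals $L_1/\max(a,|\lambda_i|,|\mu_i|)$, and $w(z)\le\sqrt2\max(a,|z|)$. Hence $p=f\circ\Psi$ on $\Omega$ for a function $f$ with Lipschitz constant $2\sqrt2L_1$. By Kirszbraun's theorem, $f$ extends to $\mathbb C^{2m}$ with the same constant.

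*The perturbation in the new coordinates.* Introduce the normal tuple $S_i'=S_i+T^c_{0,i}+T^c_{1,i}S_i$, and put

$$\eta_i=\frac{\|T_{0,i}\|/a+\|T_{1,i}\|}{1-\|T_{1,i}\|},\qquad\eta=\Big(\sum_i\eta_i^2\Big)^{1/2}.$$

Each $R\in\{S_i,S_i',\tilde S_i\}$ has the form $S_i+X_0+X_1S_i$ with $\|X_r\|\le\|T_{r,i}\|$. So $S_i=(I+X_1)^{-1}(R-X_0)$, and

$$\|S_iw(R)^{-1}\|\le\frac{1+\|T_{0,i}\|/a}{1-\|T_{1,i}\|}.$$

Also $\|w(R)^{-1}\|\le1/a$. Consequently, whenever $\|Y_r\|_\bullet\le c\|T_{r,i}\|$ for $r=0,1$,

$$\|(Y_0+Y_1S_i)w(R)^{-1}\|_\bullet\le c\,\eta_i.\tag{18}$$

Apply (18) with $Y_r=T^c_{r,i}$, and then Lemma 4 to each pair $(S_i,S'_i)$. The squared operator norms of the components of $\Psi(S')-\Psi(S)$ sum to at most $4\eta^2$. The operators $S_i,S'_i$ lie in one commutative $C^*$-algebra, so the scalar Lipschitz bound gives

$$\|f(\Psi(S'))-p(S)\|\le4\sqrt2L_1\eta .$$

Next apply (18) with $Y_r=P_{r,i}$, taking $c=2$ for the operator norm and $c=\delta$ for the Frobenius norm. Lemma 4 for the pairs $(S_i',\tilde S_i)$ gives

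$$\|\Psi(\tilde S)-\Psi(S')\|_{rc}\le4\eta,\qquad\|\Psi(\tilde S)-\Psi(S')\|_F\le2\delta\eta .$$

By (7),

$$\|p(\tilde S)-f(\Psi(S'))\|\le4\sqrt2L_1\eta\,(8k+2^{-k}\delta).$$

Add the two estimates and use (16). Minkowski's inequality gives $L_1\eta\le(L_0\varepsilon_0+L_1\varepsilon_1)/(1-\theta)$, and (9) follows. ∎

### C. Proof of Theorem 4

We propagate the error as in [1]. Since $\sigma_\ell(0)=0$, we have $\|x_\ell\|\le C_\ell B_\ell\|x_{\ell-1}\|$. Adding and subtracting $p_\ell(\tilde S^{(\ell)})x_{\ell-1}$ gives

$$\|\tilde x_\ell-x_\ell\|\le C_\ell B_\ell\|\tilde x_{\ell-1}-x_{\ell-1}\|+C_\ell\Delta_\ell\|x_{\ell-1}\| .$$

Induction from $\tilde x_0=x_0$ yields (10). ∎

### D. Proof of Theorem 5

*The function.* Let $r=1/16$. For a sequence of signs $\omega=(\omega_j)_{j\ge1}$ put

$$\lambda_\omega=\sum_jr^j\omega_j,\qquad f(\lambda_\omega)=\frac78\sum_j(-r)^j\omega_j .$$

For a pair of sequences $(\omega,\omega')$ define

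$$\alpha_j^\pm=\frac{\omega_j}2\sum_{l>j}(\pm r)^{l-j}(\omega_l-\omega_l'),\qquad e_j=\frac{\alpha_j^--\alpha_j^+}{1+\alpha_j^+}.$$

Then $|\alpha_j^\pm|\le1/15$ and $|e_j|\le1/7$. If $\omega,\omega'$ first differ at $j$, then $\lambda_\omega-\lambda_{\omega'}=2r^j\omega_j(1+\alpha_j^+)$, and

$$M_{\omega\omega'}:=\frac{f(\lambda_\omega)-f(\lambda_{\omega'})}{\lambda_\omega-\lambda_{\omega'}}=\frac78(-1)^j(1+e_j).\tag{19}$$

Thus $f$ is 1-Lipschitz on this Cantor set. Extend it affinely across the gaps and by constants outside.

*Its divided differences.* Restrict to the $2^n$ sequences with $\omega_l=1$ for $l>n$. Put $A=\operatorname{diag}(\lambda_\omega)$ and $M_{\omega\omega}=0$. For $0\le j\le n$, let $\Pi_j$ be the 0–1 matrix that indicates agreement in the first $j$ signs. Let $\chi_j=\Pi_{j-1}-\Pi_j$. With $\circ$ the entrywise product, (19) reads

$$M=\frac78\sum_{j=1}^n(-1)^j(\chi_j+\chi_j\circ e_j).$$

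The Schur multiplier norm of a matrix $F$ is the norm of $X\mapsto F\circ X$ with respect to the operator norm. It is submultiplicative under entrywise products. It equals one for each $\Pi_j$, and for each matrix of signs that depends only on the row or only on the column. Hence it is at most $1$ for $\chi_j=\Pi_{j-1}\circ\frac12(1-\omega_j\omega_j')$, and at most $1/15$ for $\alpha_j^\pm$. A Neumann series bounds it by $1/7$ for $e_j$.

*A test matrix.* The matrices $Q_j=2^{j-n}\Pi_j$ are increasing orthogonal projections of rank $2^j$. Let $b_j=(-1)^{j+1}/3$ for $0\le j<n$ and $b_n=0$, and set

$$X=b_0Q_0+\sum_{j=1}^n(2b_j-b_{j-1})(Q_j-Q_{j-1}).$$

Then $X$ is real symmetric, $\|X\|\le1$, and $\operatorname{tr}(Q_jX)=2^jb_j$. Its diagonal is constant and its trace is zero, so its diagonal vanishes.

For the constant unit vector $u$ we have $\langle u,(\Pi_j\circ X)u\rangle=b_j$. Therefore

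$$\sum_{j=1}^n(-1)^j\langle u,(\chi_j\circ X)u\rangle=\frac{2n-1}3\ge\frac n3,\qquad \|M\circ X\|\ge\frac78\Big(\frac n3-\frac n7\Big)=\frac n6 .$$

*The perturbation.* Define a skew-symmetric matrix $Y$ by $Y_{\omega\omega'}=X_{\omega\omega'}/(\lambda_{\omega'}-\lambda_\omega)$ off the diagonal. Then $[Y,A]=X$ and $[Y,f(A)]=M\circ X$. The eigenvalues of $A$ are at least $r^n$ apart, so $\|Y\|\le16^n\|X\|_F\le2^{5n}$.

Put $A_t=e^{tY}Ae^{-tY}$. Then $\|A_t-A\|\le t\|X\|\le t$, and

$$f(A_t)-f(A)=\int_0^te^{sY}(M\circ X)e^{-sY}\,ds .$$

The integrand differs from $M\circ X$ by at most $2s\|Y\|\|M\circ X\|$ in norm. So the integral has norm at least $t(1-t\|Y\|)\|M\circ X\|$. For $t\le2^{-6n}$ we have $t\|Y\|\le1/2$, which proves (11).

Finally, let $q$ be the Bernstein polynomial of $f$ on $[-1,1]$ of degree $K=2^{24n}$. It is 1-Lipschitz and differs from $f$ by at most $K^{-1/2}$. For $t=2^{-6n}$ we have $2K^{-1/2}\le t/32$, and $nt/12-t/32\ge nt/20$. ∎

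## VIII. Discussion

The case $k=0$ of (17) is the estimate of [1], which bounds the noncommuting part of the perturbation by its Frobenius norm. Each further step in Lemma 3 halves that term and adds a fixed multiple of the operator norm. This is the source of the logarithm. The number of generators does not enter because one pair of projections removes the low rank terms in (14) for all generators at once.

Theorem 5 also answers a question in [6]. For a function bounded by one and 1-Lipschitz on $\mathbb R$, that paper records the bound $Ct(1+\log(1/t))$ for the supremum of $\|f(\tilde A)-f(A)\|$ over self-adjoint pairs with $\|\tilde A-A\|\le t\le1$. It constructs an example of order at least $t\sqrt{\log(2/t)}$ and leaves the true order open. Taking $n=\lfloor\frac16\log_2(1/t)\rfloor$ in (11) shows that a single function attains the order $t\log(1/t)$ as $t\to0$. We are not aware of an earlier resolution.

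## IX. Conclusions

The stability constant of an AlgNN layer grows logarithmically with the commutation factor, and this rate is optimal. With one generator the result holds for arbitrary perturbations to first order. When the perturbed shifts form a normal tuple, it holds without a remainder and with numerical constants independent of the number of generators. Noncommuting perturbed shifts can force a factor $\sqrt N$. We have not treated several perturbed shifts that commute but are not normal, and we do not claim that the numerical constants are optimal.

## Appendix A. Proof of Proposition 1

Put $L_0=2L_0'$ and $L_1=4\max\{L_1',B\}$. Fix $\lambda,\mu\in\Omega$, and let $d^2$ be the right hand side of (2). Write $M_i=\max(|\lambda_i|,|\mu_i|)$ and $J=\{i:L_0M_i>L_1\}$.

If $|\lambda_i-\mu_i|>M_i/2$ for some $i\in J$, then $d\ge L_1/2\ge2B\ge|p(\lambda)-p(\mu)|$.

Otherwise every point $\xi$ of the segment from $\mu$ to $\lambda$ has $|\xi_i|\ge M_i/2$ for $i\in J$. Integrate the derivative of $p$ along this segment and apply Cauchy–Schwarz. The coordinates outside $J$ contribute at most $L_0'd/L_0=d/2$. Those in $J$ contribute at most $2L_1'd/L_1\le d/2$. ∎

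To see that derivative bounds on $\Omega$ alone are insufficient, let $S=\operatorname{diag}(R,-R)$ and $T_0=0$, and let $I+T_1$ be a plane rotation. Then $\tilde S$ is symmetric with eigenvalues $\pm R$. For odd $p$ it follows that $\|p(\tilde S)-p(S)\|=|p(R)|\,\|T_1\|$. Odd polynomials close to $\operatorname{arcsinh}$ in $C^1[-R,R]$ satisfy $|p'|\le2$ and $|\lambda p'|\le2$, while $p(R)$ is unbounded as $R\to\infty$.

## Appendix B. Proof of Proposition 2

We follow the idea in [17] of encoding an arbitrary Schur multiplier in a function of two noncommuting operators. Let $n=N/2$ and let $F$ be an $n\times n$ Hadamard matrix. Give $(S_1,S_2)$ the joint eigenvalues $(4^{-j},0)$ for $1\le j\le n$, followed by $(0,k)$ for $1\le k\le n$. Put

$$X=\frac1{\sqrt n}\begin{pmatrix}0&F\\F^{\mathsf T}&0\end{pmatrix},\qquad f(0,k)=0,\qquad f(4^{-j},k)=4^{-j}F_{jk}.$$

The function $f$ is $\frac53$-Lipschitz on these points. Extend it to $\mathbb R^2$ with the same constant, mollify it, and approximate it in $C^1$ on a large rectangle. This gives 2-Lipschitz polynomials $p$ arbitrarily close to $f$ there.

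The upper right block of the derivative of $p(S_1+tX,S_2)$ at $t=0$ has entries

$$n^{-1/2}F_{jk}\,\frac{p(4^{-j},k)-p(0,k)}{4^{-j}} .$$

As $p\to f$, every entry tends to $n^{-1/2}$. The norm of the block therefore tends to $\sqrt n>\sqrt N/2$. Fix $p$ close enough to $f$ and then take $t$ small. ∎
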